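# Single-Loop Inverse Reinforcement Learning under Overparameterization: Near-Optimal Rates and Global Optimality without Mixing or Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) seeks a reward function, together with its optimal policy, that explains a set of demonstrations. For rewards given by wide two-layer networks, Zhang et al. (2025) state an $\mathcal O(K^{-1/8})$ bound on the squared likelihood gradient after $K$ iterations of a single-loop method, under ergodicity and two regularity assumptions. We give a single-loop algorithm whose squared stationarity measure is $\tilde{\mathcal O}(K^{-1})$, and whose global likelihood gap and policy KL error are $\tilde{\mathcal O}(K^{-1/2})$, up to explicit width and approximation errors. Each iteration uses one expert sample and one short agent trajectory. The analysis needs no ergodicity, coverage or minimum-eigenvalue condition, and its constants are independent of the input dimension and the width. Lower bounds for the same networks show that the exponents for stationarity and for the likelihood gap are optimal.

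## 1 Introduction

We observe an expert acting in a Markov decision process and wish to infer the reward behind its behavior. Maximum entropy IRL (Ziebart et al., 2008) models the expert as the solution of an entropy-regularized control problem. Maximum likelihood IRL (ML-IRL; Zeng et al., 2022) fits this model by bi-level optimization, with the reward in the upper level and the policy in the lower level.

Solving the lower level after each reward update is expensive, which motivates single-loop methods. Zhang et al. (2025) study such a method when both the reward and the soft Q-function are overparameterized networks. Their main result, Theorem 2, bounds the policy error and the squared reward gradient by $\mathcal O(K^{-1/8})$ plus width terms. More recently, Gaur et al. (2026) obtained a squared-gradient rate of $\tilde{\mathcal O}(K^{-1/2})$ for neural bi-level reinforcement learning under eigenvalue conditions.

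### 1.1 Challenges

The tangent kernel of a wide network has arbitrarily small eigenvalues, so the lower-level parameters do not contract at a uniform rate. Dimension-free regression estimates a Q-function only to accuracy $K^{-1/4}$ in $L^2$. Inserting this error into the reward gradient gives a squared error of order $K^{-1/2}$. In addition, on-policy samples need not cover the states that an optimal policy visits.

This leads to three questions.

*(i) Can a single-loop neural IRL method converge without mixing or coverage assumptions?*

*(ii) Can its reward gradient converge faster than its Q-function estimate?*

*(iii) What are the best possible rates for stationarity and global optimality?*

### 1.2 Contributions

- We propose a two-timescale algorithm in which the reward and the Q-network are fast and the policy is slow. The reward step includes a first-order prediction of the policy's response.
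- We prove an $\tilde{\mathcal O}(K^{-1})$ bound on squared stationarity, and $\tilde{\mathcal O}(K^{-1/2})$ bounds on the global likelihood gap and the policy KL error (Theorem 1). The iteration complexity falls from $\epsilon^{-8}$ to $\tilde{\mathcal O}(\epsilon^{-1})$ for stationarity and to $\tilde{\mathcal O}(\epsilon^{-2})$ for global optimality.
- We use none of Assumptions 1–3 of Zhang et al. (2025). We rely instead on an inequality that holds in every discounted MDP (Proposition 1). Its worst-case constant is exponential in the horizon and the network radii.
- We prove lower bounds of order $K^{-1}$ for squared stationarity and $K^{-1/2}$ for the likelihood gap (Theorem 2).

## 2 Related Work

### 2.1 Single-loop IRL Algorithms

Zeng et al. (2022) obtain an $\mathcal O(K^{-1/2})$ squared gradient given access to soft Q-functions. Zhang et al. (2025) replace this access by one neural temporal-difference step per iteration. Gaur et al. (2026) treat general trajectory losses, which need not have the concave structure of IRL. They assume sufficiently strong regularization, value realizability, and positive definite actor and critic feature covariances.

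| Work | Main conditions | Squared stationarity |
|---|---|---|
| Zeng et al. (2022) | soft Q-function oracle, ergodicity | $K^{-1/2}$ |
| Zhang et al. (2025) | ergodicity, two regularity conditions | $K^{-1/8}$ |
| Gaur et al. (2026) | eigenvalue bounds, realizability | $\tilde{\mathcal O}(K^{-1/2})$ |
| Theorem 1 | bounded parameters | $\tilde{\mathcal O}(K^{-1})$ |
| Theorem 2 | any method using $K$ demonstrations | $\Omega(K^{-1})$ |

The table omits width and approximation errors.

### 2.2 Convergence Analysis of IRL Algorithms

Renard et al. (2024) recover an $\epsilon$-optimal linear reward from $\mathcal O(\epsilon^{-2})$ samples in finite MDPs, using a generative model and bounded distribution mismatch. Schlaginhaufen and Kamgarpour (2026) prove fast statistical rates for linear rewards. Zhou et al. (2026) prove a fast duality-gap rate after adding a quadratic reward penalty. Their algorithm refits all value functions in every episode, and its bound depends on eluder dimensions and covering numbers. Theorem 2 shows that a fast rate for our likelihood gap cannot be dimension-free.

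Gradient domination for regularized MDPs, with non-uniform constants, is studied by Mei et al. (2020) and Chen et al. (2026). Bach (2014) showed for logistic regression that averaging yields an $\mathcal O(1/K)$ squared gradient alongside an $\mathcal O(K^{-1/2})$ objective error. We adapt that idea to a bi-level problem whose sampling distribution changes.

### 2.3 Neural Network Analysis

We use local linearization as in Cai et al. (2019) and Wang et al. (2020). Our Q-update is the compatible regression of natural policy gradient, with geometric sampling (Agarwal et al., 2021). Cayci et al. (2022) study neural natural actor-critic with entropy regularization. Predicting another player's update is an established device in games (Zhang and Lesser, 2010).

## 3 Preliminaries

The MDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, an initial law $\mu_0$ and a discount $\gamma\in(0,1)$. Write $H=(1-\gamma)^{-1}$ and $x=(s,a)$. The learner can run trajectories from $\mu_0$ and does not know $P$.

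### 3.1 Entropy-Regularized Reinforcement Learning

For a policy $\pi$ and a bounded function $g$, define
$$\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t),\qquad P_\pi g(x)=\mathbb E[g(x_1)\mid x_0=x],\qquad q^\pi_g=\sum_{t\ge0}(\gamma P_\pi)^tg .$$
For a reward $r$, put
$$J(\pi;r)=\mathbb E_{\rho^\pi}[r-\log\pi],\qquad G^\pi_r=q^\pi_{r-\log\pi}.$$
The soft value functions are $Q^\pi_r=G^\pi_r+\log\pi$ and $V^\pi_r(s)=\sum_a\pi(a|s)G^\pi_r(s,a)$. The optimal policy $\pi_r$ satisfies $\pi_r\propto\exp Q^{\pi_r}_r$ (Haarnoja et al., 2017). Hence $G^{\pi_r}_r$ depends only on the state.

Given a base policy $\pi$, let $g^\circ(s,a)=g(s,a)-\sum_{a'}\pi(a'|s)g(s,a')$, and define
$$\langle g,h\rangle_\pi=\mathbb E_{\rho^\pi}[g^\circ h^\circ],\qquad \|g\|_\pi^2=\langle g,g\rangle_\pi,\qquad D(\pi\|\pi')=\mathbb E_{\rho^\pi}\log(\pi/\pi').$$
The form $\langle\cdot,\cdot\rangle_\pi$ ignores functions of the state alone. The performance difference identity (Kakade and Langford, 2002) reads
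$$\mathbb E_{\rho^{\pi'}}g-\mathbb E_{\rho^\pi}g=\mathbb E_{\rho^{\pi'}}[(q^\pi_g)^\circ].\tag{1}$$
With base policy $\pi_r$ and $g=r-\log\pi_r$, it gives
$$J(\pi_r;r)-J(\pi;r)=D(\pi\|\pi_r).\tag{2}$$

### 3.2 Problem Formulation: Maximum Likelihood IRL

Let $\rho^E$ be the normalized discounted occupancy of the expert or of a demonstration dataset. For parameterized rewards $r_\theta$, we abbreviate the subscript $r_\theta$ to $\theta$. Define
$$\ell(\theta,\pi)=\mathbb E_{\rho^E}r_\theta-J(\pi;r_\theta),\qquad \mathcal L(\theta)=\min_\pi\ell(\theta,\pi)=\ell(\theta,\pi_\theta).$$
Up to the factor $H$, this is the max-min objective analyzed by Zhang et al. (2025). When $\rho^E$ is the occupancy of a policy, (2) shows that $\mathcal L(\theta)=\mathbb E_{\rho^E}\log\pi_\theta$, the log-likelihood. We use the standard gradient formula
$$\nabla\mathcal L(\theta)=\mathbb E_{\rho^E}\nabla r_\theta-\mathbb E_{\rho^{\pi_\theta}}\nabla r_\theta ,$$
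and take it as the definition at ReLU kinks.

## 4 Proposed Algorithm

### 4.1 Neural Network Parameterization of IRL

Identify each state-action pair with a unit vector $x\in\mathbb R^d$. For even $m$, let
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m b^j\sigma(W^{j\top}x),\qquad \sigma(t)=\max\{t,0\},\qquad \sigma'(0):=\tfrac12 .$$
For $j\le m/2$, draw $W_0^j\sim N(0,I_d/d)$ independently, and set $W_0^{j+m/2}=W_0^j$ and $b^j=-b^{j+m/2}=1$. Then
$$f(\cdot;W_0)=0,\qquad \|\nabla_Wf\|\le1.\tag{3}$$
Let $S_B=\{W:\|W-W_0\|\le B\}$ and fix $1\le R\le B$. The reward is $r_\theta=f(\cdot;\theta)$ with $\theta\in S_R$. The Q-network is $f(\cdot;W)$ with $W\in S_B$.

**Remark.** The main text of Zhang et al. (2025) uses the prefactor $1/m$. In that scaling every network in $S_B$ stays within $B/\sqrt m$ of its initial function, so the class collapses as $m$ grows. We use $1/\sqrt m$ to avoid this. Theorem 1 also holds for the prefactor $1/m$, since (3) remains true, and the error $\delta$ defined below is then smaller by a factor $\sqrt m$.

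### 4.2 Two-timescale Single-Loop ML-IRL with Policy Prediction

**Algorithm 1.** The inputs are stepsizes $\alpha,\beta$ and a prediction weight $\eta$. Set $\theta_0=\bar\theta_0=\bar W_0=W_0$. For $k=0,\dots,K-1$:

1. **Policy.** Let $\pi_k(\cdot|s)\propto\exp f(s,\cdot;\bar W_k)$.
2. **Sampling.** Draw $x^E\sim\rho^E$. Draw independent $T,T'$ with $\Pr(T\ge t)=\Pr(T'\ge t)=\gamma^t$. Run $\pi_k$ from $\mu_0$ until time $T+T'$.
3. **Estimates.** With $\Delta(\cdot;W)=f(\cdot;W)-f(\cdot;\bar W_k)$, form
$$\hat u(W)=\Delta(x_T;W)-\sum_a\pi_k(a|s_T)\Delta(s_T,a;W),\qquad \hat G(\theta)=\sum_{t=T}^{T+T'}\big(r_\theta(x_t)-\log\pi_k(a_t|s_t)\big).$$
4. **Q-update.**
$$W_{k+1}=\Pi_{S_B}\big[W_k+\alpha\,(\hat G(\theta_k)-\hat u(W_k))\nabla\hat u(W_k)\big].$$
5. **Reward update.**
$$\theta_{k+1}=\Pi_{S_R}\big[\theta_k+\alpha\big(\nabla r_{\theta_k}(x^E)-\nabla r_{\theta_k}(x_T)-\eta\,\hat u(W_k)\nabla\hat G(\theta_k)\big)\big].$$
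6. **Averaging.** $(\bar\theta_{k+1},\bar W_{k+1})=(1-\beta)(\bar\theta_k,\bar W_k)+\beta(\theta_k,W_k)$.

Return $\bar\theta_K$ and $\pi_K\propto\exp f(\cdot;\bar W_K)$.

Here $\Pi$ is Euclidean projection. We have $x_T\sim\rho^{\pi_k}$ and $\mathbb E[\hat G(\theta)\mid x_T]=G^{\pi_k}_\theta(x_T)$. An iteration uses at most $2H$ transitions in expectation. The last term of step 5 predicts how the agent's reward features would change if its logits moved a fraction $\eta$ toward the Q-network.

## 5 Theoretical Analysis

Let $\Gamma=2+H+B+\log|\mathcal A|$. Throughout, $C$ denotes a quantity bounded by a universal power of $\Gamma$, and may change between occurrences. It does not depend on $K$, $m$, $d$ or the dynamics.

### 5.1 Definitions

**Definition 1 (Network errors).** Let $\phi(x)=\nabla_Wf(x;W_0)$ and $\pi^U\propto\exp f(\cdot;U)$. Set
$$\delta=\sup_{x,\;W\in S_B}\|\nabla_Wf(x;W)-\phi(x)\|,\qquad \varepsilon_{\rm app}=\sup_{\theta\in S_R,\;U\in S_B}\ \min_{W\in S_{B/2}}\big\|Q_\theta^{\pi^U}-f(\cdot;W)\big\|^2_{\pi^U}.$$

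**Definition 2 (Stationarity).** $\mathrm{Gap}(\theta)=\max_{\theta'\in S_R}\nabla\mathcal L(\theta)^\top(\theta'-\theta)$.

This is the usual first-order measure for a constrained problem. Corollary 1 converts it to a gradient norm.

### 5.2 Assumptions

We make no assumption on the dynamics. Besides $\delta$ and $\varepsilon_{\rm app}$, our bounds involve any number $\kappa\ge1$ such that
$$J(\pi_r;r)-J(\pi;r)\le\kappa\|G^\pi_r\|_\pi^2\quad\text{whenever }\|r\|_\infty\le R\text{ and }\pi\propto e^{h},\ \|h\|_\infty\le B.\tag{4}$$
The next two results bound these three quantities.

**Proposition 1 (On-policy domination).** In every MDP, (4) holds with $\kappa=He^{H\bar A}$, where $\bar A=2B+2H(R+\log|\mathcal A|)$. It also holds with $\kappa$ equal to any uniform bound on the ratios $d\rho^{\pi_r}/d\rho^\pi$.

**Proposition 2 (Overparameterization).** Over the initialization, $\mathbb E\delta^2\le C(d/m)^{1/3}$. Suppose further that $P(\cdot|x)$ has density
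$$p(s'|x)=\mathbb E_{w\sim N(0,I_d/d)}\big[\sigma'(w^\top x)\,x^\top\nu(s',w)\big],\qquad\|\nu\|\le\Lambda,$$
with respect to a probability measure $\mu$. If $B\ge2R+2\Lambda H(R+\log|\mathcal A|)$, then $\mathbb E\varepsilon_{\rm app}^2\le C(d/m)^{1/3}$.

The density condition is a tangent-kernel version of a linear MDP. It is needed only for this bound on $\varepsilon_{\rm app}$.

**Remark.** Zhang et al. (2025) discard the approximation error of optimal soft Q-functions by appealing to large $m$ and $B$. We keep an approximation error in the bound. Ours ranges over all network policies, and it measures each policy's advantages only under that policy's own occupancy.

### 5.3 Theorems

**Theorem 1.** There is a universal constant $c_0$ such that the following holds. Choose
$$\eta=\Gamma^{-c_0},\qquad\beta=\frac{20\kappa\log K}{K},\qquad\alpha=\sqrt\beta,$$
with $K\ge3$ large enough that $\beta\le\eta/8$. Put $\varepsilon=\sqrt\beta+\delta+\varepsilon_{\rm app}$ and $\iota=\log(e+1/\varepsilon)$. For every MDP, every $\rho^E$ and every realization of $W_0$, Algorithm 1 satisfies
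$$\mathbb E\,D(\pi_K\|\pi_{\bar\theta_K})\le C\kappa^2\iota^2\varepsilon,\tag{5a}$$
$$\mathbb E\,\mathrm{Gap}(\bar\theta_K)^2\le C\kappa^4\iota^6\varepsilon^2,\tag{5b}$$
$$\mathbb E\Big[\max_{S_R}\mathcal L-\mathcal L(\bar\theta_K)\Big]\le C\kappa^2\iota^2\varepsilon.\tag{5c}$$

For the MDPs of Proposition 2, averaging (5b) over the initialization gives
$$\mathbb E\,\mathrm{Gap}(\bar\theta_K)^2=\tilde{\mathcal O}\big(K^{-1}+(d/m)^{1/3}\big).$$
The corresponding bound stated by Zhang et al. (2025) is $\mathcal O(K^{-1/8}+m^{-1/4})$.

**Proof sketch.** While the policy barely moves, steps 4 and 5 play a convex-concave game. Their regret bounds and (4) make a global error contract, down to order $\varepsilon$ (Supplement D). The advantage function is then of order $\sqrt\varepsilon$ in $L^2$. Because the reward and the logits are averaged with the same weights, its correlation with the tangent features is of the smaller order $\varepsilon$, up to logarithms (Supplement E). To first order, only this correlation enters the reward gradient (Supplement F).

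We next express the result in the criteria used by Zhang et al. (2025).

**Corollary 1.** In the setting of Theorem 1:

(i) The gradient satisfies
$$\mathbb E\|\nabla\mathcal L(\bar\theta_K)\|^2\le C\kappa^4\iota^6\varepsilon^2+18\inf_{\theta\in S_{R/2}}\|\nabla\mathcal L(\theta)\|^2.$$
The last term vanishes if $S_{R/2}$ contains a stationary point.

(ii) If $\mathcal S$ is finite and $\mu_0\ge\mu_{\min}>0$, then
$$\mathbb E\|\log\pi_K-\log\pi_{\bar\theta_K}\|_\infty\le e^C\kappa\iota\sqrt{\varepsilon/\mu_{\min}}.$$

Part (ii) has rate $\tilde{\mathcal O}(K^{-1/4})$. The earlier $K^{-1/8}$ policy bound is derived by bounding a supremum norm by an $L^2$ norm, a step that needs a condition of this kind. On general state spaces we therefore use (5a).

**Corollary 2.** Let $\rho^E$ be the empirical occupancy of $N$ independent trajectories of any stationary policy $\pi^E$. Then
$$\mathbb E\,D(\pi^E\|\pi_{\bar\theta_K})\le\min_{\theta\in S_R}D(\pi^E\|\pi_\theta)+C\kappa^2\iota^2\varepsilon+\frac{2R}{\sqrt N}.$$

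**Theorem 2 (Lower bounds).** Let $2\le d\le1+\sqrt K$ and $B\ge2R$, and fix any width and initialization. There are a two-action MDP with $\varepsilon_{\rm app}=0$ and a finite family of experts $\pi_\theta$, $\theta\in S_{R/2}$, with the following property. Draw the expert uniformly from the family, and let $\rho^E$ be its occupancy. Every estimator $\hat\theta\in S_R$ that knows the MDP and observes $K$ expert trajectories satisfies
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge\frac1{300H^2K},\qquad \mathbb E\Big[\max_{S_R}\mathcal L-\mathcal L(\hat\theta)\Big]\ge\frac{d-1}{300HK}.$$
Moreover, $\mathrm{Gap}(\hat\theta)\ge\frac R2\|\nabla\mathcal L(\hat\theta)\|$.

Take $d=1+\lfloor\sqrt K\rfloor$ and $m$ large. Then Theorem 2 matches the dependence on $K$ in (5b) and (5c) up to logarithms. It applies to every method that samples one demonstration per iteration.

## 6 Conclusions

A single-loop method attains the optimal dimension-free exponents for stationarity and global likelihood in overparameterized ML-IRL, without mixing or coverage assumptions. The optimality concerns the dependence on $K$. Without coverage, our bound on $\kappa$ is exponential in the horizon and the radii. The analysis also keeps both networks near their initialization. Improving the constant and allowing feature learning are left open.

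# Supplement

## A Function Approximation

Integrating the gradient along a segment gives
$$|f(x;W)-\phi(x)^\top(W-W_0)|\le B\delta\qquad(W\in S_B).\tag{6}$$

We use the following fact (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a VC-subgraph class of dimension $\mathcal O(d)$ bounded by $\Lambda$, the largest deviation of an $m/2$-sample mean from its expectation has second moment $\mathcal O(\Lambda^2d/m)$. Both classes below have dimension $\mathcal O(d)$, because their subgraphs are fixed Boolean combinations of conditions affine in the index $x$.

**Proof of Proposition 2.** Since $\delta\le1$ and $\varepsilon_{\rm app}\le C$, we may assume $d\le m$. The activation derivative of neuron $j$ can change only if $|W_0^{j\top}x|\le\|W^j-W_0^j\|$. At most $B^2/t^2$ neurons move farther than $t$. Hence
$$\delta^2\le\frac{B^2}{mt^2}+\sup_x\frac1m\sum_j\mathbf 1\{|W_0^{j\top}x|\le t\}.$$
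Each indicator has mean at most $t\sqrt d$. The VC bound and the choice $t=(B^2/(m\sqrt d))^{1/3}$ prove the first claim.

For the second, fix $\theta$ and $U$, and let $V=V_\theta^{\pi^U}$. Then $|V|\le\bar V:=H(R+\log|\mathcal A|)$. Set
$$W^j=\theta^j+\frac{\gamma b^j}{\sqrt m}\int V(s')\nu(s',W_0^j)\,\mu(ds').$$
We have $\|W-W_0\|\le R+\Lambda\bar V\le B/2$. Let $p_m$ be $p$ with the expectation over $w$ replaced by the mean over the $W_0^j$. Since $Q_\theta^{\pi^U}=r_\theta+\gamma\int Vp\,d\mu$, (6) gives
$$\|Q_\theta^{\pi^U}-f(\cdot;W)\|_\infty\le2B\delta+\bar VX,\qquad X=\int\sup_x|p-p_m|(s'|x)\,\mu(ds').$$
The variable $X\le2\Lambda$ does not depend on $\theta$ or $U$. Jensen's inequality and the VC bound give $\mathbb EX^2=\mathcal O(\Lambda^2d/m)$. Finally, $\varepsilon_{\rm app}^2\le(2B\delta+\bar VX)^4\le C(\delta^2+X^2/\Lambda^2)$. ∎

## B Auxiliary Lemmas

In this section all rewards, test functions and log-probabilities are bounded by $C$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\rho^\pi$. We write $\mathrm{KL}_s(\pi\|\pi')$ for the divergence at state $s$.

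**Lemma 1 (Change of measure).** Let $D=D(\pi\|\pi')$. Then $\mathrm{KL}(\rho^\pi\|\rho^{\pi'})\le HD$, and
$$|\mathbb E_{\rho^{\pi'}}h-\mathbb E_{\rho^\pi}h|\le2\sqrt{HD}\,\|h\|_2+HD\|h\|_\infty .$$

The first inequality is Lemma A.1 of Moulin and Neu (2023).

**Lemma 2 (Value functions).** For every $\iota\ge1$,
$$\|q^\pi_{|g|}\|_2\le2H\|g\|_2,\qquad\|q^\pi_{|g|}\|_1\le2H\iota\|g\|_1+He^{-\iota}\|g\|_\infty.$$
Furthermore,
$$Q_r^{\pi'}-Q_r^\pi=\sum_{t\ge1}(\gamma P_\pi)^th,\qquad h(s)=\sum_a(\pi'-\pi)(a|s)\,G_r^{\pi'}(s,a)+\mathrm{KL}_s(\pi\|\pi').\tag{7}$$

**Lemma 3 (Occupancy expansion).**
$$\big|\mathbb E_{\rho^{\pi'}}g-\mathbb E_{\rho^\pi}g-\langle q_g^\pi,\log(\pi'/\pi)\rangle_\pi\big|\le C\,D(\pi\|\pi').$$

**Lemma 4 (Small policy changes).** If $\pi'\propto\pi e^v$ and $\|v\|_\infty\le1$, then:

(a) $|J(\pi';r)-J(\pi;r)-\langle G^\pi_r,v\rangle_\pi|\le C\|v\|_\pi^2$.

(b) $|\langle g,y\rangle_{\pi'}-\langle g,y\rangle_\pi|\le C\|v\|_\pi(\|y\|_\pi+\|v\|_\pi)$.

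(c) $\|G_r^{\pi'}-G_r^\pi\|_\pi\le C\|v\|_\pi$.

**Lemma 5 (Smoothness).** Regard $q^\pi_g$, $G^\pi_r$, $\mathbb E_{\rho^\pi}g$ and $\langle g,y\rangle_\pi$ as functions of $r,g,y$ and the logits of $\pi$. Their first and second derivatives, in supremum norm, are bounded by $C$. Also, $\|\log\pi_r-\log\pi_{r'}\|_\infty\le2H\|r-r'\|_\infty$.

**Lemma 6 (Policy Hessian).** If $\pi_t\propto\pi e^{tu}$, then for every $\iota\ge1$,
$$\Big|\frac d{dt}\Big|_{t=0}\langle G_r^{\pi_t},y\rangle_{\pi_t}+\langle u,y\rangle_\pi\Big|\le C\big(\iota\|G_r^\pi\|_\pi\|u\|_\pi+e^{-\iota}\big).$$

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 1

Stop a trajectory at the geometric time $T$. By the chain rule, the divergence between the stopped trajectories of $\pi$ and $\pi'$ is $\sum_t\gamma^t\mathbb E_\pi\mathrm{KL}_{s_t}(\pi\|\pi')=HD$. Data processing gives the first claim.

For the densities $p,p'$ of the two occupancies, write
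$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2.$$
Apply Cauchy–Schwarz and $\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p\|p')$. ∎

### C.2 Proof of Lemma 2

The definition of occupancy gives $\gamma\rho^\pi P_\pi\le\rho^\pi$. Thus $\gamma P_\pi$ has norm at most $1$ on $L^1$, at most $\sqrt\gamma$ on $L^2$, and at most $\gamma$ in supremum norm. The $L^2$ bound follows from $(1-\sqrt\gamma)^{-1}\le2H$. For the $L^1$ bound, use the $L^1$ norm on the first $\lceil H\iota\rceil$ terms and the supremum norm on the rest.

Use primes for the value functions of $\pi'$. Their definitions give $V'-V=h+\sum_a\pi(Q'-Q)$ and $Q'-Q=\gamma P_\pi(V'-V)$. Iterating proves (7). ∎

### C.3 Proof of Lemma 3

Let $A=(q_g^\pi)^\circ$ and $h(s)=\sum_a(\pi'-\pi)A$. By (1), the difference of the two expectations is $\mathbb E_{\rho^{\pi'}}h$. Pinsker's inequality gives $\|h\|_2^2\le CD(\pi\|\pi')$. By Lemma 1, replacing $\rho^{\pi'}$ by $\rho^\pi$ therefore costs at most $CD(\pi\|\pi')$.

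Put $z=\log(\pi'/\pi)$. Then $h=\sum_a\pi zA+\sum_a\pi(e^z-1-z)A$. The factor $e^z-1-z$ is nonnegative, and its mean under $\pi(\cdot|s)$ is $\mathrm{KL}_s(\pi\|\pi')$. Integrating under $\rho^\pi$ proves the claim. ∎

### C.4 Proof of Lemma 4

For $\pi_t\propto\pi e^{tv}$ with $t\in[0,1]$, we have $\pi_t\le e^2\pi$. At each state,
$$\mathrm{KL}_s(\pi\|\pi')+\mathrm{KL}_s(\pi'\|\pi)=\int_0^1\mathrm{Var}_{\pi_t}(v)\,dt\le e^2\,\mathrm{Var}_\pi(v).\tag{8}$$
Each divergence is also at most $2$. In particular, $D(\pi\|\pi')\le e^2\|v\|_\pi^2$. Lemma 1 with $h=\mathrm{KL}_s(\pi'\|\pi)$ then gives $D(\pi'\|\pi)\le C\|v\|_\pi^2$.

For (a), write $J(\pi';r)=\mathbb E_{\rho^{\pi'}}[r-\log\pi]-D(\pi'\|\pi)$ and apply Lemma 3.

For (b), let $h=(g-\sum_a\pi'g)(y-\sum_a\pi y)$. Its means under $\rho^{\pi'}$ and $\rho^\pi$ are the two forms being compared, and $\|h\|_2\le C\|y\|_\pi$. Apply Lemma 1.

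For (c), Pinsker's inequality and (8) show that the function $h$ in (7) satisfies $\|h\|_2\le C\|v\|_\pi$. Apply Lemma 2, noting that $G_r^{\pi'}-G_r^\pi=Q_r^{\pi'}-Q_r^\pi-v$ up to a function of the state. ∎

### C.5 Proof of Lemma 5

Along a logit direction $u$, we have $\partial\log\pi=u^\circ$ and $\partial\pi=\pi u^\circ$. Hence $\log\pi$, the vectors $\pi(\cdot|s)\in\ell^1(\mathcal A)$ and the operator $P_\pi$ have universally bounded first and second derivatives. The resolvent $\mathcal R=(I-\gamma P_\pi)^{-1}$ has norm at most $H$, and $\partial\mathcal R=\gamma\mathcal R(\partial P_\pi)\mathcal R$. Each listed quantity is a fixed sum of products of these objects and $r,g,y$, so the product rule applies.

The soft Bellman operator is a $\gamma$-contraction, so optimal soft Q-functions are $H$-Lipschitz in $r$. Log-softmax is $2$-Lipschitz, which gives the last claim. ∎

### C.6 Proof of Lemma 6

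Let $G=G_r^\pi$, and write
$$\langle G_r^{\pi_t},y\rangle_{\pi_t}=\mathbb E_{\rho^{\pi_t}}\Big[(G_r^{\pi_t}-V_r^\pi)\Big(y-\sum_a\pi_ty\Big)\Big].$$
At $t=0$ the integrand is $G^\circ y^\circ$. The derivative has three terms.

- By Lemma 3, differentiating the measure gives $\langle q^\pi_{G^\circ y^\circ},u\rangle_\pi$. By Lemma 2, its absolute value is at most $C\|G\|_\pi\|u\|_\pi$.
- The derivative of the second factor is a function of the state, so its product with $G^\circ$ has mean zero.
- By (7), the derivative of the first factor is $-u^\circ+\sum_{i\ge1}(\gamma P_\pi)^ih$, where $h=\sum_a\pi G^\circ u^\circ$. The part $-u^\circ$ contributes $-\langle u,y\rangle_\pi$. Since $\|h\|_1\le\|G\|_\pi\|u\|_\pi$, the $L^1$ bound of Lemma 2 controls the rest. ∎

### C.7 Proof of Proposition 1

Let $A=(G_r^\pi)^\circ=Q_r^\pi-V_r^\pi-\log\pi$. We have $Q_r^\pi\le H(R+\log|\mathcal A|)$, $V_r^\pi\ge-HR$ and $-\log\pi\le2B+\log|\mathcal A|$. Thus $A\le\bar A$. By (1),
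$$J(\pi_r;r)-J(\pi;r)=\mathbb E_{\rho^{\pi_r}}A-D(\pi_r\|\pi).\tag{9}$$
The Donsker–Varadhan inequality states that $\mathbb E_{\rho'}h\le\mathrm{KL}(\rho'\|\rho)+\log\mathbb E_\rho e^h$. Together with Lemma 1, it gives
$$H\,\mathbb E_{\rho^{\pi_r}}A\le H\,D(\pi_r\|\pi)+\log\mathbb E_{\rho^\pi}e^{HA}.$$
The divergence cancels the one in (9). Since $\mathbb E_{\rho^\pi}A=0$, the suboptimality is at most
$$H^{-1}\,\mathbb E_{\rho^\pi}[e^{HA}-1-HA]\le He^{H\bar A}\,\mathbb E_{\rho^\pi}A^2 .$$

For the second claim, factor $\pi_r-\pi=(\sqrt{\pi_r}-\sqrt\pi)(\sqrt{\pi_r}+\sqrt\pi)$. Young's inequality gives, at each state,
$$\sum_a(\pi_r-\pi)A\le\mathrm{KL}_s(\pi_r\|\pi)+\tfrac12\sum_a(\pi_r+\pi)A^2.$$
Insert this in (9) and use the ratio bound, which also holds for the state marginals. ∎

## D Lower-level Analysis

### D.1 Reduction to the linearized model

Translate the parameters so that $W_0=0$, and put $f_W=\phi^\top W$. Until the proof of Theorem 1 is complete, we take $r_\theta=f_\theta$ and $\pi_k\propto\exp f_{\bar W_k}$, and we define $\ell$, $\mathcal L$, $\pi_\theta$ and $\mathrm{Gap}$ from these linear functions. The parameter iterates remain those of the actual network algorithm. Define
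$$u_k=f_{W_k}-f_{\bar W_k},\qquad \ell_k(\theta)=\ell(\theta,\pi_k)-\eta\langle G_\theta^{\pi_k},u_k\rangle_{\pi_k},\qquad g_k=\langle G^{\pi_k}_{\theta_k}-u_k,\phi\rangle_{\pi_k}\in\mathbb R^{md}.$$
Both $G_\theta^\pi$ and $\ell_k(\theta)$ are affine in $\theta$.

For an exactly linear network, the update directions in steps 4 and 5 would have conditional means $g_k$ and $\nabla\ell_k$. Definition 1, (6) and Lemma 5 therefore give three facts.

1. The actual conditional means are within $C\delta$ of $g_k$ and $\nabla\ell_k$. The actual directions have norm at most $C(T'+1)$, so their fourth moments are at most $C$.
2. With $\varepsilon_0=\varepsilon_{\rm app}+C\delta$, for each $k$ and $\theta\in S_R$ there is $W^\sharp\in S_{B/2}$ such that
$$\|Q_\theta^{\pi_k}-f_{W^\sharp}\|_{\pi_k}^2=\|G_\theta^{\pi_k}-(f_{W^\sharp}-f_{\bar W_k})\|_{\pi_k}^2\le\varepsilon_0 .\tag{10}$$
3. The policy divergence, $\mathrm{Gap}$ and the likelihood gap each differ from their network versions by at most $C\delta$.

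It thus suffices to prove (5a)–(5c) for the linearized quantities. Set
$$\mathcal L^*=\max_{S_R}\mathcal L,\qquad F(\pi)=\max_{\theta\in S_R}\ell(\theta,\pi),\qquad\Phi(\pi)=F(\pi)-\mathcal L^*\in[0,C].$$
For a random variable or vector $X$, write $\|X\|_{\mathbb P}=(\mathbb E\|X\|^2)^{1/2}$.

### D.2 Regret on a block

Let $n=\lfloor\eta/(8\beta)\rfloor$ and $\lambda=\beta/\eta$, so that $1/16\le n\lambda\le1/8$. We study a block of $n$ consecutive iterations, indexed locally by $k=0,\dots,n-1$. Blocks occur only in the analysis. Put
$$\tau=1-(1-\lambda)^n\in\Big[\frac1{20},\frac18\Big],\qquad\omega_k=\frac{\lambda(1-\lambda)^{n-1-k}}\tau\in\Big[\frac7{8n},\frac8{7n}\Big].$$
The weights $\omega_k$ increase and sum to one.

**Lemma 7.** Each block has a random variable $\zeta\ge0$, with $\|\zeta\|_{\mathbb P}\le C(\sqrt\beta/\eta+\delta)$, such that
$$\sum_k\omega_k\big(\ell_k(\theta)-\ell_k(\theta_k)\big)\le\zeta,\qquad\sum_k\omega_k\,g_k^\top(W_k'-W_k)\le\zeta .$$
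These inequalities hold simultaneously for all $\theta\in S_R$ and all sequences $W_k'\in S_B$ with $\sum_k\|W'_{k+1}-W_k'\|\le B$. In particular, the comparators may depend on the whole block.

*Proof.* We follow the dynamic regret argument of Zinkevich (2003). If $\hat g_k$ is the direction in step 4, nonexpansiveness of projection gives
$$\hat g_k^\top(W_k'-W_k)\le\frac{\|W_k-W_k'\|^2-\|W_{k+1}-W_k'\|^2}{2\alpha}+\frac\alpha2\|\hat g_k\|^2.$$
In the weighted sum of the numerators, the increments of the weights contribute at most $4B^2\omega_{n-1}$. The motion of the comparator contributes at most the same amount. The weighted sum of the right side is therefore at most $C/(\alpha n)+\frac\alpha2\sum_k\omega_k\|\hat g_k\|^2$.

Let $\xi_k$ be $\hat g_k$ minus its conditional mean. By summation by parts, replacing $\hat g_k$ with $g_k$ costs at most
$$C\delta+\Big|\sum_k\omega_k\xi_k^\top W_k\Big|+2B\max_t\Big\|\sum_{k<t}\omega_k\xi_k\Big\|.$$
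This expression does not involve the comparator. By martingale orthogonality and Doob's inequality, its last two terms have $\|\cdot\|_{\mathbb P}$-norm at most $C/\sqrt n$.

The same argument applies to $\theta$. Let $\zeta$ be the sum of the two bounds, and use $\alpha=\sqrt\beta$ and $1/n\le16\beta/\eta$. ∎

### D.3 Descent on a block

Let $\pi$ and $U$ be the policy and the averaged Q-parameter at the start of the block. In this subsection, forms and norms of functions refer to $\pi$, and $G_\theta=G_\theta^\pi$. Define
$$\hat\theta=\sum_k\omega_k\theta_k,\quad S=F(\pi)-\ell(\hat\theta,\pi)\ge0,\quad Z^2=\sum_k\omega_k\|u_k\|^2,\quad M=\max_{t\le n}\Big\|\sum_{k<t}\omega_kg_k\Big\|.$$

**Lemma 8.** If $c_0$ is large enough, then
$$\Phi(\pi_n)\le\Phi(\pi)-\tau\Big[S+\frac\eta2\|G_{\hat\theta}\|^2+\frac\eta8Z^2+\frac\eta4M\Big]+\zeta+\varepsilon_0 .\tag{11}$$

*Proof.* The constants $C$ in this proof do not depend on $\eta$. We may assume $\eta B\le1$.

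*Step 1: motion of the policy.* Let $v_k=f_{\bar W_k}-f_U=\beta\sum_{i<k}u_i$ and $y_k=v_k+\eta u_k$. Then $v_{k+1}=(1-\lambda)v_k+\lambda y_k$. Consequently, for $k\le n$,
$$v_n=\tau\sum_i\omega_iy_i,\qquad\|v_k\|\le\tfrac87n\beta Z\le\frac{\eta Z}7,\qquad\|v_k\|_\infty\le2Bn\beta\le1.\tag{12}$$

*Step 2: the reward update.* For every $\theta\in S_R$, Lemma 4 and (12) give
$$\big|\ell_k(\theta)-\ell(\theta,\pi)+\langle G_\theta,y_k\rangle\big|\le C\eta^2Z(Z+\|u_k\|).\tag{13}$$
Apply Lemma 4(a) to $v_n$, then (13), Lemma 7, and (13) again:
$$\begin{aligned}\ell(\theta,\pi_n)&\le(1-\tau)\ell(\theta,\pi)+\tau\sum_k\omega_k\ell_k(\theta)+C\eta^2Z^2\\&\le(1-\tau)F(\pi)+\tau\Big[\ell(\hat\theta,\pi)-\sum_k\omega_k\langle G_{\theta_k},y_k\rangle+\zeta\Big]+C\eta^2Z^2.\end{aligned}$$
Put $Y=\eta^{-1}\sum_k\omega_k\langle G_{\theta_k},y_k\rangle$. Maximizing over $\theta$ and using $\tau\ge1/20$ yields
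$$\Phi(\pi_n)\le\Phi(\pi)-\tau\big[S+\eta Y-\zeta-C\eta^2Z^2\big].\tag{14}$$

*Step 3: the Q-update.* Take $W^\sharp$ from (10) for $\hat\theta$ and $\pi$, and let $w=f_{W^\sharp}-f_U$. Choose $t\le n$ and a vector $z$ of norm $B/4$ such that $\sum_{k<t}\omega_kg_k^\top z=BM/4$. Use the comparator
$$W_k'=W^\sharp-(\eta^{-1}-1)(\bar W_k-U)+z\,\mathbf 1\{k<t\}.$$
The middle term has norm and total variation at most $2Bn\lambda\le B/4$. Hence the comparator is admissible in Lemma 7.

Apart from the contribution of $z$, the function $f_{W_k'}-f_{W_k}$ equals $w-y_k/\eta$, which is bounded by $2B$. Lemma 7 thus gives
$$\frac M4+\sum_k\omega_k\big\langle G_{\theta_k}^{\pi_k}-u_k,\;w-y_k/\eta\big\rangle_{\pi_k}\le\zeta.$$
By Lemma 4(b), Lemma 4(c) and (12), replacing $\pi_k$ with $\pi$ costs at most $C\eta Z(\|w\|+Z)$. Expanding the form gives
$$Y\ge\frac M4-\zeta+\langle G_{\hat\theta},w\rangle-Z\|w\|+\sum_k\omega_k\langle u_k,y_k/\eta\rangle-C\eta(Z^2+\|w\|^2).$$
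By (10), Young's inequality and (12), respectively,
$$2\langle G_{\hat\theta},w\rangle\ge\|G_{\hat\theta}\|^2+\|w\|^2-\varepsilon_0,\qquad Z\|w\|\le\tfrac38\|w\|^2+\tfrac23Z^2,\qquad\sum_k\omega_k\langle u_k,y_k/\eta\rangle\ge\tfrac67Z^2.$$
Therefore
$$Y\ge\frac M4+\frac12\|G_{\hat\theta}\|^2+\Big(\frac18-C\eta\Big)\|w\|^2+\Big(\frac4{21}-C\eta\Big)Z^2-\zeta-\frac{\varepsilon_0}2.$$
Insert this in (14). Since $4/21>1/8$, a large enough universal $c_0$ gives (11). ∎

From now on $c_0$ is fixed, so $1/\eta\le C$.

### D.4 Combining the blocks

By (4) and $\mathcal L(\hat\theta)\le\mathcal L^*$,
$$\Phi(\pi)\le S+\ell(\hat\theta,\pi)-\mathcal L(\hat\theta)\le S+\kappa\|G_{\hat\theta}\|^2.$$
Let $I=\lfloor K/n\rfloor\ge4\beta K/\eta$. Partition the last $nI$ iterations into blocks starting at times $k_j=K-n(I-j)$, and return to global time indices. With $\Phi_j=\Phi(\pi_{k_j})$, Lemma 8 implies
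$$\Phi_{j+1}\le\Big(1-\frac\eta{40\kappa}\Big)\Phi_j+\zeta_j+\varepsilon_0 .$$
Thus $\|\Phi_j\|_{\mathbb P}\le Ce^{-j\eta/(40\kappa)}+C\kappa\varepsilon$. For $j\ge j_0:=\lceil I/2\rceil$, the exponential is at most $1/K\le\varepsilon$.

Since $\Phi_{j+1}\ge0$, (11) also gives $S_j+Z_j^2+M_j\le C(\Phi_j+\zeta_j+\varepsilon_0)$. We conclude that
$$\|\Phi_j\|_{\mathbb P}\le C\kappa\varepsilon\quad(j_0\le j\le I),\qquad\|S_j+Z_j^2+M_j\|_{\mathbb P}\le C\kappa\varepsilon\quad(j_0\le j<I).\tag{15}$$
Write $k_*=k_{j_0}$. Since $n\le K/4$, we have $K-k_*\ge K/4$, and so
$$(1-\beta/2)^{K-k_*}\le e^{-\beta K/8}\le K^{-2}.\tag{16}$$

## E Convergence of the Averaged Parameters

Define the policy gradient and the advantage norm at the averaged reward:
$$p_k=\langle G_{\bar\theta_k}^{\pi_k},\phi\rangle_{\pi_k}\in\mathbb R^{md},\qquad a_k=\|G_{\bar\theta_k}^{\pi_k}\|_{\pi_k}.$$

**Lemma 9.** For $k_*\le k\le K$,
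$$\|p_k\|_{\mathbb P}+\|a_k^2\|_{\mathbb P}\le C(1-\beta/2)^{k-k_*}+C\kappa\iota^2\varepsilon.$$

*Proof.* Expanding the square in (10), with $\theta=\bar\theta_k$, gives
$$a_k^2\le2p_k^\top(W^\sharp-\bar W_k)+\varepsilon_0\le3B\|p_k\|+\varepsilon_0.\tag{17}$$

Expand $p_{k+1}$ to first order in the averaging step. By Lemma 5, the remainder has norm at most $C\beta^2$. Since $G^\pi_\theta$ is affine in $\theta$, the change in $\bar\theta$ contributes
$$\beta\big(\langle G_{\theta_k}^{\pi_k},\phi\rangle_{\pi_k}-p_k\big).$$
For the change in $\bar W$, apply Lemma 6 with $y=z^\top\phi$ for every unit vector $z$. Its main term is $-\beta\langle u_k,\phi\rangle_{\pi_k}$. Since $\beta\le\varepsilon$ and $e^{-\iota}\le\varepsilon$, we obtain
$$p_{k+1}=(1-\beta)p_k+\beta g_k+\beta E_k,\qquad\|E_k\|\le C\big(\iota a_k\|u_k\|_{\pi_k}+\varepsilon\big).\tag{18}$$
Young's inequality and (17) turn this into
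$$\|E_k\|\le\tfrac12\|p_k\|+C\big(\iota^2\|u_k\|_{\pi_k}^2+\varepsilon\big).\tag{19}$$

Unroll (18) from $k_*$ to $k$. Let $\mathcal I_j$ be the part of block $j$ before time $k$. For nonempty $\mathcal I_j$, put $c_j=\max_{i\in\mathcal I_j}(1-\beta)^{k-1-i}$. Since $n\beta\ge\eta/16$, we have $\sum_jc_j\le C$.

On $\mathcal I_j$, the ratio of $\beta(1-\beta)^{k-1-i}$ to the corresponding block weight is monotone in $i$. It is at most $c_j$, because every block weight is at least $\beta$. Summation by parts gives the first bound below, and Lemma 4(b) with (12) gives the second:
$$\Big\|\sum_{i\in\mathcal I_j}\beta(1-\beta)^{k-1-i}g_i\Big\|\le2c_jM_j,\qquad\sum_{i\in\mathcal I_j}\beta(1-\beta)^{k-1-i}\|u_i\|_{\pi_i}^2\le Cc_jZ_j^2.$$
Write $X_t=\|p_{k_*+t}\|_{\mathbb P}$. From (15), (18) and (19),
$$X_t\le C(1-\beta)^t+C\kappa\iota^2\varepsilon+\frac\beta2\sum_{i<t}(1-\beta)^{t-1-i}X_i.$$
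Use the identity
$$\frac\beta2\sum_{i<t}(1-\beta)^{t-1-i}(1-\beta/2)^i=(1-\beta/2)^t-(1-\beta)^t.$$
Induction then gives $X_t\le C(1-\beta/2)^t+2C\kappa\iota^2\varepsilon$. The bound on $a_k^2$ follows from (17). ∎

**Proof of (5a).** Let $D_K=D(\pi_K\|\pi_{\bar\theta_K})$. By (2) and (4), $D_K\le\kappa a_K^2$. Lemma 9 and (16) give
$$\|p_K\|_{\mathbb P}+\|a_K^2\|_{\mathbb P}\le C\kappa\iota^2\varepsilon,\qquad\|D_K\|_{\mathbb P}\le C\kappa^2\iota^2\varepsilon.\tag{20}$$
This proves (5a). ∎

## F Global Optimality and Stationarity of the Reward

### F.1 Proof of (5c)

Let $\chi_j=\mathcal L^*-\ell(\bar\theta_{k_j},\pi_{k_j})$. We move across block $j$ by changing first the reward and then the policy.

For the reward, affinity gives
$$\mathcal L^*-\ell(\bar\theta_{k_{j+1}},\pi_{k_j})=(1-\beta)^n\chi_j+\sum_{i=k_j}^{k_{j+1}-1}\beta(1-\beta)^{k_{j+1}-1-i}\big(\mathcal L^*-\ell(\theta_i,\pi_{k_j})\big).$$
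Each difference in the sum is at most the nonnegative number $F(\pi_{k_j})-\ell(\theta_i,\pi_{k_j})$. Each coefficient is at most the corresponding block weight. The sum is therefore at most $S_j$.

For the policy, let $v$ be the change in logits over the block. Lemma 4(b) and (12) give $\|v\|_{\pi_{k_{j+1}}}\le CZ_j$. Lemma 4(a), with base policy $\pi_{k_{j+1}}$, then gives
$$\ell(\bar\theta_{k_{j+1}},\pi_{k_j})-\ell(\bar\theta_{k_{j+1}},\pi_{k_{j+1}})\le a_{k_{j+1}}^2+CZ_j^2.$$
Together these yield
$$\chi_{j+1}\le(1-\beta)^n\chi_j+S_j+a_{k_{j+1}}^2+CZ_j^2.$$
Unroll from $j_0$ and apply (15) and Lemma 9. The geometric weights sum to at most $C$. By (16), all transient terms total at most $CIK^{-2}\le C\varepsilon$. Hence
$$\|\max\{\chi_I,0\}\|_{\mathbb P}\le C\kappa\iota^2\varepsilon.\tag{21}$$
By (2), $\mathcal L^*-\mathcal L(\bar\theta_K)=\chi_I+D_K$. Now (20) and (21) prove (5c). ∎

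### F.2 Proof of (5b)

Write $\pi=\pi_K$, $\bar\theta=\bar\theta_K$ and $\pi^*=\pi_{\bar\theta}$. Fix $\theta\in S_R$ and put $g=r_\theta-r_{\bar\theta}$. Then
$$\nabla\mathcal L(\bar\theta)^\top(\theta-\bar\theta)=\big[\ell(\theta,\pi)-\ell(\bar\theta,\pi)\big]+\big[\mathbb E_{\rho^\pi}g-\mathbb E_{\rho^{\pi^*}}g\big].$$
The first bracket is at most $\Phi_I+\chi_I$. By Lemma 3, the second is at most $|\langle q_g^\pi,\log(\pi^*/\pi)\rangle_\pi|+CD_K$. Up to a function of the state,
$$\log(\pi^*/\pi)=G_{\bar\theta}^\pi+\big(Q_{\bar\theta}^{\pi^*}-Q_{\bar\theta}^\pi\big).$$

For the first summand, note that $q_g^\pi=Q_\theta^\pi-Q_{\bar\theta}^\pi$. By (10), this function is within $2\sqrt{\varepsilon_0}$ in $\|\cdot\|_\pi$ of some $f_W$ with $\|W\|\le B$. Therefore
$$|\langle q_g^\pi,G_{\bar\theta}^\pi\rangle_\pi|\le B\|p_K\|+2a_K\sqrt{\varepsilon_0}\le B\|p_K\|+a_K^2+\varepsilon_0.$$

For the second summand, $G_{\bar\theta}^{\pi^*}$ depends only on the state, so (7) holds with $h=\mathrm{KL}_s(\pi\|\pi^*)\le C$. Lemma 2 gives
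$$|\langle q_g^\pi,Q_{\bar\theta}^{\pi^*}-Q_{\bar\theta}^\pi\rangle_\pi|\le C\|Q_{\bar\theta}^{\pi^*}-Q_{\bar\theta}^\pi\|_1\le C(\iota D_K+\varepsilon).$$

These bounds are uniform in $\theta$, so
$$0\le\mathrm{Gap}(\bar\theta)\le\Phi_I+\max\{\chi_I,0\}+C\big(\|p_K\|+a_K^2+\iota D_K+\varepsilon\big).$$
By (15), (20) and (21), $\|\mathrm{Gap}(\bar\theta)\|_{\mathbb P}\le C\kappa^2\iota^3\varepsilon$. Squaring completes the proof of Theorem 1. ∎

### F.3 Proof of the corollaries

We return to the network quantities.

**Corollary 1(i).** The linearized objective is concave, being a minimum of affine functions. Its gradient is within $C\delta$ of $\nabla\mathcal L$. For any $\theta\in S_{R/2}$, the ball of radius $R/2$ around $\theta$ lies in $S_R$. Monotonicity of the linearized gradient therefore gives
$$\mathrm{Gap}(\bar\theta_K)-\tfrac R2\|\nabla\mathcal L(\bar\theta_K)\|\ge\nabla\mathcal L(\bar\theta_K)^\top(\theta-\bar\theta_K)\ge\nabla\mathcal L(\theta)^\top(\theta-\bar\theta_K)-C\delta.$$
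Since $\|\theta-\bar\theta_K\|\le3R/2$ and $R\ge1$,
$$\|\nabla\mathcal L(\bar\theta_K)\|\le2\,\mathrm{Gap}(\bar\theta_K)+C\delta+3\|\nabla\mathcal L(\theta)\|.$$
Square and apply (5b).

**Corollary 1(ii).** Every state has occupancy at least $\mu_{\min}/H$. Its KL divergence is thus at most $HD(\pi_K\|\pi_{\bar\theta_K})/\mu_{\min}$. Both policies give every action probability at least $e^{-C}$, and the logarithm is $e^C$-Lipschitz on that range. Apply Pinsker's inequality, Jensen's inequality and (5a).

**Corollary 2.** By (6), the empirical and population objectives differ on $S_R$ by at most
$$R\,\|\mathbb E_{\rho^E}\phi-\mathbb E_{\rho^{\pi^E}}\phi\|+2B\delta.$$
The vector $\mathbb E_{\rho^E}\phi$ is a mean of $N$ independent vectors of norm at most one. The first term therefore has expectation at most $R/\sqrt N$. By (2), the population objective equals $-D(\pi^E\|\pi_\theta)$ plus a constant. Apply the uniform bound at $\bar\theta_K$ and at a population maximizer, and use (5c). ∎

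## G Proof of the Lower Bounds

We use Assouad's method (Tsybakov, 2009).

**The MDP.** Let $n=d-1$. The states are $0,\dots,n$, and $\mu_0$ is uniform on $1,\dots,n$. Both actions $\pm$ always lead to state $0$. Embed $(i,\pm)$ as $\pm e_i$, where $e_0,\dots,e_n$ is the standard basis.

Since $\sigma(t)-\sigma(-t)=t$,
$$r_\theta(i,+)-r_\theta(i,-)=w_i(\theta),\qquad w(\theta)=\frac1{\sqrt m}\sum_jb^j(\theta^j-W_0^j).$$
Hence $\pi_\theta(+|i)=\psi(w_i(\theta))$, where $\psi(t)=(1+e^{-t})^{-1}$. Every $Q_\theta^\pi$ equals $r_\theta$ plus a constant, so $\varepsilon_{\rm app}=0$ when $B\ge2R$.

**The experts.** Let $h=\frac12\sqrt{n/K}$. For $z\in\{\pm1\}^n$, define $\theta_z^j=W_0^j+b^jh\,(0,z)/\sqrt m$. Then $w(\theta_z)=h\,(0,z)$, and $\|\theta_z-W_0\|=h\sqrt n\le\frac12\le R/2$. The expert is $\pi_{\theta_z}$, with $z$ uniform.

**Testing a coordinate.** Flipping $z_i$ changes only the law of the first action, and only when $s_0=i$. The divergence between the two laws of $K$ trajectories is
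$$\frac Kn\,h\tanh(h/2)\le\frac{Kh^2}{2n}=\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Thus $\Pr(z_iw_i(\hat\theta)\le0)\ge3/8$ for every estimator.

Let $\Delta_i=\psi(w_i(\theta_z))-\psi(w_i(\hat\theta))$. On the event above, $|\Delta_i|\ge\psi(h)-\frac12\ge h/5$, because $h\le\frac12$. Hence
$$\mathbb E\Delta_i^2\ge\frac{3n}{800K}\qquad(1\le i\le n).\tag{22}$$

**The likelihood gap.** Each state $i\ge1$ has occupancy $1/(Hn)$. The parameter $\theta_z$ maximizes $\mathcal L$, and Pinsker's inequality gives
$$\mathcal L(\theta_z)-\mathcal L(\hat\theta)=D(\pi_{\theta_z}\|\pi_{\hat\theta})\ge\frac2{Hn}\sum_{i=1}^n\Delta_i^2.$$
By (22), its expectation is at least $3n/(400HK)\ge n/(300HK)$.

**The gradient.** Since $\sigma'(t)+\sigma'(-t)=1$ for all $t$, the vectors
$$\nabla r_\theta(i,+)-\nabla r_\theta(i,-)=(b^je_i/\sqrt m)_{j\le m}$$
are orthonormal. The component of $\nabla\mathcal L(\hat\theta)$ along the $i$th vector is $\Delta_i/(Hn)$ for $i\ge1$. By (22),
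$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge\frac3{800H^2K}\ge\frac1{300H^2K}.$$

Finally, $\mathcal L$ is a logistic log-likelihood in the affine function $w(\theta)$, so it is concave. Therefore $\nabla\mathcal L(\hat\theta)^\top(\theta_z-\hat\theta)\ge0$. The ball of radius $R/2$ around $\theta_z$ lies in $S_R$, which gives $\mathrm{Gap}(\hat\theta)\ge\frac R2\|\nabla\mathcal L(\hat\theta)\|$. This proves Theorem 2. ∎
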